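# A Complete Criterion for Identification at All Nonzero Coefficients in Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter of a linear structural causal model (SCM) is usually called identifiable if the observed covariances determine it at all parameter values, or at almost all of them. The first notion rejects even the instrumental variable model. The second does not say which values are exceptional. We ask which effects are determined at *every* parameter value at which a prescribed set of edges has nonzero coefficients. For acyclic mixed graphs and any prescribed set of directed edges, we give a necessary and sufficient graphical criterion for each direct and each total effect. For a graph with $n$ nodes and $m$ edges, it can be checked deterministically in time $\mathcal O(n(n+m)\log^2 n)$. It remains exact for nonlinear mechanisms with additive Gaussian noise. If directed cycles are allowed, or if bidirected edges may be prescribed, the problem becomes $\forall\mathbb R$-complete.

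## 1 Introduction

Causal conclusions from observational data rest on assumptions, and a causal graph records them. In a linear SCM, a missing directed edge states that a direct effect is zero, and a missing bidirected edge states that two errors are uncorrelated. Applied work regularly makes a second kind of assumption, namely that some effect is *not* zero. For example, an instrument has to influence the treatment. In this paper, we determine which causal effects follow from these two kinds of assumptions together.

### 1.1 Strong identification

Briefs and Bläser [2026] motivate generic identification by the graph $0\to1\to2$, $1\leftrightarrow2$. There, $\lambda_{1,2}=\sigma_{0,2}/\sigma_{0,1}$ unless $\sigma_{0,1}=0$. This graph is better behaved than the word "generic" suggests, since the denominator vanishes only when the edge $0\to1$ has coefficient zero.

Compare a model with two instruments, each of which affects both of two confounded treatments. It is also generically identifiable. However, identification fails when the four coefficients of the instruments are equal, although no edge is missing.

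To separate the two cases, we fix a set $R$ of *required* edges. We call an effect *strongly identifiable* if it is determined by the covariances whenever the required edges have nonzero coefficients.

The notion also has an algorithmic meaning. Briefs and Bläser [2026] decide the half-trek criterion by evaluating one fixed matrix at a random point and testing submatrices for full rank. For acyclic graphs, we show that these submatrices have full rank at every real parameter point with nonzero direct effects exactly when the model is strongly identifiable with all directed edges required.

### 1.2 Criteria for global and generic identification

The case $R=\emptyset$ is global identification. Drton et al. [2011] prove that an acyclic model is globally identifiable if and only if no set of at least two nodes is spanned both by a converging arborescence and by a tree of bidirected edges. These sets are the C-trees of Shpitser and Pearl [2006].

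For generic identification, there are sufficient conditions such as the half-trek criterion (HTC) of Foygel et al. [2012], its edgewise version [Weihs et al., 2018], and the cutset criteria of Kumor et al. [2019, 2020]. They do not decide whether the exceptional set contains a point with nonzero coefficients. Dörfler et al. [2024] show that identification is $\forall\mathbb R$-hard when a specific covariance matrix is part of the input. In our problem, the input is only the graph with its required edges.

### 1.3 Zero forcing

Control theory has studied properties that hold for all nonzero weights since Mayeda and Yamada [1979]. The main tool is *zero forcing*: if only one term of a homogeneous linear equation is left, and its coefficient is nonzero, then its unknown is zero. Jia et al. [2021] use this rule to characterize the patterns of zero, nonzero and arbitrary entries that always have full rank. Sets on which zero forcing gets stuck are called *forts*, see Brimkov et al. [2019].

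The work closest to our question is by van Waarde et al. [2020], who characterize the dynamical networks that are identifiable for all nonzero transfer functions. In their setting, every node receives a known external excitation. In an SCM, the errors are hidden and correlated, and an error used as an instrument may itself be only partly determined. We are not aware of an earlier characterization in this setting.

### 1.4 Our results

Our main result (Theorem 1) is a complete criterion for acyclic graphs in which the required edges are directed. We attach a set $S_v$ to each node $v$. The direct effect of $w$ on $v$ is strongly identifiable if and only if neither $w$ nor a child of $w$ lies in $S_v$. The total effect of $u$ on $t$ is strongly identifiable if and only if $u\notin S_v$ for every ancestor $v$ of $t$. For $R=\emptyset$ and all parameters at once, this is the characterization of Drton et al. [2011].

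The main difficulty is that an effect can be identifiable while the equations of its instruments are not. We handle this by showing that the sets are nested: $y\in S_v$ implies $S_y\subseteq S_v$. As a result, the errors needed as instruments span a known space even when they are individually unknown.

All sets $S_v$ can be computed in time $\mathcal O(n(n+m)\log^2n)$, and the effects are then obtained from linear systems (Theorem 2). The same criterion is exact for continuous nonlinear mechanisms with additive Gaussian noise (Theorem 3).

Finally, both restrictions are necessary for an efficient criterion unless $\mathrm P=\mathrm{NP}$. With required bidirected edges, or with directed cycles and no confounding at all, strong identifiability is $\forall\mathbb R$-complete (Theorem 4).

### 1.5 Organization of the paper

Section 2 fixes notation, and Section 3 proves the criterion. Section 4 contains the algorithm, a comparison to the HTC, and the nonlinear extension. Section 5 treats hardness. The proofs for cyclic graphs and for nonlinear mechanisms are in Appendices A and B.

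## 2 Preliminaries

Let $M=(V,D,B)$ be a mixed graph without self-loops, with directed edges $D$ and bidirected edges $B$. We put $n=|V|$ and $m=|D|+|B|$. We write $\mathrm{pa}(v)$ for the parents of $v$, $\mathrm{sib}(v)$ for its neighbors in $(V,B)$, and $\mathrm{an}(v)$ for its ancestors, including $v$. For a set $S$, let $\mathrm{pa}(S)=\bigcup_{s\in S}\mathrm{pa}(s)$. A set is *connected* if it induces a connected subgraph of $(V,B)$.

The parameter space $\Theta$ consists of the pairs $\theta=(\Lambda,\Omega)$ of real matrices such that $\Lambda$ is supported on $D$, $I-\Lambda$ is invertible, and $\Omega$ is positive definite with off-diagonal support in $B$. The model is
$$X_v=\sum_{w\in\mathrm{pa}(v)}\lambda_{w,v}X_w+\varepsilon_v,\qquad \varepsilon\sim\mathcal N(0,\Omega),$$
and $X$ has covariance matrix $\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$. The *total effect* of $u$ on $t$ is $\tau_{u,t}=((I-\Lambda)^{-1})_{u,t}$.

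For $R\subseteq D\cup B$, let $\Theta_R$ be the set of all $\theta\in\Theta$ that are nonzero on every edge of $R$. A function $q$ on $\Theta$ is *strongly identifiable* if $q(\theta)=q(\theta')$ whenever $\theta\in\Theta_R$ and $\theta'\in\Theta$ have the same $\Sigma$. The graph is strongly identifiable if $\Lambda$ is, in which case $\Omega$ is too. All our counterexamples have $\theta'\in\Theta_R$, so restricting $\theta'$ to $\Theta_R$ changes none of the results.

Let $\mathcal E(S)$ be the linear span of the random variables $\varepsilon_u$, $u\in S$. The errors are linearly independent, and
$$\sum_u x_u\varepsilon_u=\sum_u\delta_uX_u\quad\Longleftrightarrow\quad \delta_u=x_u-\sum_{c\,:\,u\to c}\lambda_{u,c}\,x_c\ \text{ for all }u. \tag{1}$$

The matrix used by Briefs and Bläser [2026] is
$$A_{y,w}=\sigma_{y,w}-\sum_{h\in\mathrm{pa}(y)}\sigma_{h,w}\lambda_{h,y}=\mathrm{Cov}(\varepsilon_y,X_w).$$
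Their Lemma 1 states that a square submatrix $A_{Y,W}$ is generically invertible if and only if there is a half-trek system from $Y$ to $W$ with no sided intersection.

In Sections 3 and 4, $M$ is acyclic, its nodes are numbered in topological order, and $R\subseteq D$.

## 3 A complete criterion for strong identifiability

The following definition combines C-trees with forts.

**Definition 1.** *A set $S\subseteq V$ is a* $v$-fort *if*

1. *every node of $S$ has a child in $S\cup\{v\}$,*
2. *there is no edge $u\to c$ in $R$ such that $u\notin S\cup\mathrm{pa}(v)$ and $c$ is the only child of $u$ in $S$, and*
3. *$S\cup\{v\}$ is connected.*

*It is a* weak $v$-fort *if it satisfies conditions 1 and 2.*

The empty set is a $v$-fort. By condition 1 and acyclicity, a weak $v$-fort consists of ancestors of $v$ other than $v$. In the instrumental variable graph, $\{1\}$ is a $2$-fort unless $0\to1$ is required.

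**Lemma 1.**

(a) *The union of two $v$-forts is a $v$-fort. Hence there is a largest $v$-fort, which we denote by $S_v$.*

(b) *If $S$ is a weak $v$-fort and $y\in S$, then $S\cup S_y$ is a weak $v$-fort.*

(c) *If $y\in S_v$, then $S_y\subseteq S_v$.*

*Proof.* (a) Conditions 1 and 3 pass to unions. An edge $u\to c$ that violates condition 2 for the union also violates it for whichever of the two sets contains $c$.

(b) Condition 1 holds because $y\in S$. Suppose that $u\to c$ violates condition 2 for $S\cup S_y$. Then $c\notin S$, since $S$ is a weak $v$-fort. So $u$ has no child in $S$, and in particular $u\notin\mathrm{pa}(y)$. But then $u\to c$ violates condition 2 for the $y$-fort $S_y$.

(c) By (b), $S_v\cup S_y$ is a weak $v$-fort. It satisfies condition 3 because the connected sets $S_v\cup\{v\}$ and $S_y\cup\{y\}$ share the node $y$. So it is contained in $S_v$. □

We will show that $\Sigma$ determines $\varepsilon_v$ up to an element of $\mathcal E(S_v)$. As instruments for $v$, we use the nodes in
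$$Y_v=\{y<v\mid (S_y\cup\{y\})\cap\mathrm{sib}(v)=\emptyset\}.$$
For $y\in Y_v$, every element of $\varepsilon_y+\mathcal E(S_y)$ is uncorrelated with $\varepsilon_v$. The next lemma shows that it does not matter which of these elements we use.

**Lemma 2.** *Let $v\in V$, and let $\tilde\varepsilon_y\in\varepsilon_y+\mathcal E(S_y)$ for all $y<v$. Let $S$ be a weak $v$-fort and $d=\sum_{u\in S}x_u\varepsilon_u$ with all $x_u\ne0$. If $d$ is uncorrelated with $\tilde\varepsilon_y$ for all $y\in Y_v$, then $S\subseteq S_v$.*

*Proof.* Let $\bar S=S\cup\bigcup_{y\in S}S_y$. By repeated use of Lemma 1(b), $\bar S$ is a weak $v$-fort. By Lemma 1(c), $S_y\subseteq\bar S$ for all $y\in\bar S$. Let $K$ be the set of nodes of $\bar S$ that have no bidirected path to $v$ inside $\bar S\cup\{v\}$. It suffices to show $K=\emptyset$, since then $\bar S$ is a $v$-fort.

Let $y\in K$. The set $S_y\cup\{y\}$ is connected and lies in $\bar S$, so it lies in $K$. As $K$ contains no sibling of $v$, we get $y\in Y_v$. Moreover, $\tilde\varepsilon_y$ is $\varepsilon_y$ plus a combination of errors of earlier nodes of $K$. Hence the $\tilde\varepsilon_y$, $y\in K$, span $\mathcal E(K)$, and $d$ is uncorrelated with all of $\mathcal E(K)$.

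Put $d_K=\sum_{u\in S\cap K}x_u\varepsilon_u$. No bidirected edge joins $K$ to $\bar S\setminus K$, so
$$0=\mathrm{Cov}(d,d_K)=\mathrm{Var}(d_K).$$
Since $\Omega$ is positive definite, $S\cap K=\emptyset$. Every node of $\bar S$ has a bidirected path inside $\bar S$ to a node of $S$, so $K=\emptyset$. □

Given $\Sigma$, we now build a matrix $\tilde\Lambda$ supported on $D$, one column at a time in topological order. Column $v$ is an *arbitrary* solution of
$$\sum_{w\in\mathrm{pa}(v)}\tilde A_{y,w}\,\tilde\lambda_{w,v}=\tilde A_{y,v}\quad(y\in Y_v),\qquad\text{where }\ \tilde A_{y,w}=\sigma_{y,w}-\sum_{h\in\mathrm{pa}(y)}\sigma_{h,w}\tilde\lambda_{h,y}. \tag{2}$$
With $\tilde\varepsilon=(I-\tilde\Lambda)^TX$, the system says that $\tilde\varepsilon_v$ is uncorrelated with $\tilde\varepsilon_y$ for all $y\in Y_v$.

**Lemma 3.** *Let $\Sigma$ come from $\theta\in\Theta_R$. Whichever solutions are chosen, every system (2) is solvable, and $\tilde\varepsilon_v\in\varepsilon_v+\mathcal E(S_v)$ for all $v$.*

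*Proof.* We use induction on $v$. By the induction hypothesis, $\varepsilon_v$ is uncorrelated with $\tilde\varepsilon_y$ for all $y\in Y_v$. So the true column of $\Lambda$ solves (2).

Take any solution, and write $d=\tilde\varepsilon_v-\varepsilon_v=\sum_ux_u\varepsilon_u$. Then $d$ is uncorrelated with $\tilde\varepsilon_y$ for all $y\in Y_v$. It is also a combination of the $X_w$ with $w\in\mathrm{pa}(v)$, so (1) gives
$$x_u=\sum_{c\,:\,u\to c}\lambda_{u,c}\,x_c\qquad\text{for all }u\notin\mathrm{pa}(v).$$
Let $S$ be the support of $x$, and let $u\notin\mathrm{pa}(v)$. If $u\in S$, then $u$ has a child in $S$. If $u\notin S$ and $c$ is its only child in $S$, then $\lambda_{u,c}=0$, so $u\to c$ is not required. Thus $S$ is a weak $v$-fort, and Lemma 2 gives $S\subseteq S_v$. □

Conversely, every fort is realized by an ambiguity. The choice of $\Omega$ below is a version of the Laplacian construction of Drton et al. [2011, Lemma 5].

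**Lemma 4.** *Let $S$ be a $v$-fort. There are points $\theta_s\in\Theta$, $s\in\mathbb R$, that have the same $\Sigma$ and lie in $\Theta_R$ for all but finitely many $s$, such that the following are nonconstant affine functions of $s$:*

- *$\lambda_{w,v}$, for every parent $w$ of $v$ in $S\cup\mathrm{pa}(S)$, and*
- *$\tau_{u,t}$, for every $u\in S$ and every $t$ with $v\in\mathrm{an}(t)$.*

*Proof.* We first choose $\Lambda$. Let $u\notin\mathrm{pa}(v)$ have $k$ children in $S$. The edges from $u$ to these children get the following coefficients.

- If $u\in S$, then $k\ge1$ by condition 1, and each edge gets $1/k$.
- If $u\notin S$ and $k\geq2$, the edges get $1,\dots,1,1-k$.
- If $u\notin S$ and $k=1$, the edge gets $0$. By condition 2, it is not required.

All other directed edges get the coefficient $2$. Let $x$ be the indicator vector of $S$ and $\delta=(I-\Lambda)x$. Then $\delta$ vanishes outside $\mathrm{pa}(v)$. For a parent $w$ of $v$ with $k$ children in $S$, we have $\delta_w=x_w-2k$. This is nonzero if $w\in S\cup\mathrm{pa}(S)$.

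Next, choose a bidirected spanning tree of $S\cup\{v\}$ and root it at $v$. Let $N(u)$ be the set of children of $u$ in this tree, with $N(u)=\emptyset$ for nodes outside the tree. For independent standard Gaussians $\eta_u$, put
$$\varepsilon_u=\eta_u-\sum_{c\in N(u)}\eta_c.$$
The sum over $S$ telescopes, so
$$\sum_w\delta_wX_w=\sum_{u\in S}\varepsilon_u=\sum_{c\in N(v)}\eta_c. \tag{3}$$

Let $\Lambda_s=\Lambda-s\,\delta e_v^T$, where $e_v$ is a unit vector. This matrix is supported on $D$. By (3), the errors $(I-\Lambda_s)^TX$ agree with $\varepsilon$, except that the error of $v$ is $\eta_v-(1-s)\sum_{c\in N(v)}\eta_c$. They are an invertible linear image of $\eta$, and two of them share a term only if their nodes are adjacent in the tree. So their covariance matrix $\Omega_s$ is positive definite with off-diagonal support in $B$.

All points $\theta_s=(\Lambda_s,\Omega_s)$ describe the same random vector $X$. Since $\theta_0\in\Theta_R$, each required coefficient vanishes for at most one $s$. The coefficient of $w\to v$ is $\lambda_{w,v}-s\delta_w$, which proves the first claim.

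For the second claim, note that $I-\Lambda_s=(I-\Lambda)(I+s\,xe_v^T)$ and $x_v=0$. Hence
$$(I-\Lambda_s)^{-1}=(I-s\,xe_v^T)(I-\Lambda)^{-1},$$
and the total effect of $u\in S$ on $t$ is $\tau_{u,t}-s\,\tau_{v,t}$. Directed paths from $v$ avoid $S$, so all their edges have coefficient $2$. Thus $\tau_{v,t}>0$ if $v\in\mathrm{an}(t)$. □

**Theorem 1.** *Let $M$ be an acyclic mixed graph and $R\subseteq D$.*

1. *For $w\to v\in D$, the direct effect $\lambda_{w,v}$ is strongly identifiable if and only if $w\notin S_v\cup\mathrm{pa}(S_v)$.*
2. *The total effect $\tau_{u,t}$ is strongly identifiable if and only if $u\notin S_v$ for all $v\in\mathrm{an}(t)$.*

*If an effect is strongly identifiable and $\theta\in\Theta_R$, then every $\tilde\Lambda$ obtained from (2) gives it its true value.*

*Proof.* $\Rightarrow$: Apply Lemma 4 to $S=S_v$.

$\Leftarrow$: Let $\theta\in\Theta_R$, and let $\tilde\Lambda$ be obtained from (2). By Lemma 3,
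$$\sum_{w\in\mathrm{pa}(v)}(\lambda_{w,v}-\tilde\lambda_{w,v})X_w=\tilde\varepsilon_v-\varepsilon_v\in\mathcal E(S_v).$$
By (1), an element of $\mathcal E(S_v)$ involves $X_w$ only if $w\in S_v\cup\mathrm{pa}(S_v)$. So $\tilde\lambda_{w,v}=\lambda_{w,v}$ for all other $w$.

For total effects, let $\tilde\tau$ be computed from $\tilde\Lambda$. Then
$$\sum_{v\in\mathrm{an}(t)}\tau_{v,t}\,\varepsilon_v=X_t=\sum_{v\in\mathrm{an}(t)}\tilde\tau_{v,t}\,\tilde\varepsilon_v.$$
If $u\notin S_v$ for all $v\in\mathrm{an}(t)$, then comparing the coefficients of $\varepsilon_u$ gives $\tau_{u,t}=\tilde\tau_{u,t}$.

Finally, let $\theta'\in\Theta$ have the same $\Sigma$ as $\theta$. Since $Y_v$ contains neither $v$ nor a sibling of $v$, the matrix $\Lambda'$ solves all systems (2). So it is a possible choice of $\tilde\Lambda$. □

**Remark 1.** *The criterion does not depend on Gaussianity. Lemmas 2 and 3 use only covariances. In Lemma 4, the $\eta_u$ may be any independent centered variables with finite positive variance. Each $\eta_c$ with $c\in S$ is then a hidden confounder on one bidirected edge, and $X$ is the same for all $s$. So in these examples, the full distribution does not determine the effect either.*

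## 4 An algorithm to check the criterion

Algorithm 1 starts from all predecessors of $v$ and deletes nodes that cannot belong to a $v$-fort. It has one rule for each condition of Definition 1.

> **Algorithm 1** Largest forts
>
> **Input:** An acyclic mixed graph $M$ and a set $R\subseteq D$
> **Output:** The sets $S_v$, $v\in V$
>
> For each $v\in V$, set $S:=\{u\mid u<v\}$, apply the following rules as long as possible, and output $S$.
>
> 1. Delete a node of $S$ that has no child in $S\cup\{v\}$.
> 2. Delete $c$ if there is an edge $u\to c$ in $R$ such that $u\notin S\cup\mathrm{pa}(v)$ and $c$ is the only child of $u$ in $S$.
> 3. Delete a node of $S$ that has no bidirected path to $v$ inside $S\cup\{v\}$.

### 4.1 Correctness and running time

**Theorem 2.** *Algorithm 1 computes all sets $S_v$ and can be implemented to run in deterministic time $\mathcal O(n(n+m)\log^2n)$. Within this time, one can list all strongly identifiable direct and total effects. Given the covariance matrix of a point of $\Theta_R$, their values can be computed with $\mathcal O(n^3+n^2|D|)$ further arithmetic operations.*

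*Proof.* Fix $v$. We claim that $S_v\subseteq S$ holds throughout. Indeed, if $S_v\subseteq S$ and rule $i$ applies to a node of $S_v$, then $S_v$ violates condition $i$. When no rule applies, $S$ is a $v$-fort, so $S=S_v$.

For rules 1 and 2, we store for each node its number of children in $S$. We scan the children of a node once, when it first lies outside $S\cup\mathrm{pa}(v)$ and has counter $1$. This takes time $\mathcal O(n+m)$.

For rule 3, we use the deterministic data structure of Holm et al. [2001]. It supports edge insertions, edge deletions and connectivity queries in amortized time $\mathcal O(\log^2n)$. We query every node at the start. After deleting a node and its bidirected edges, we query its former neighbors. Nodes found to be disconnected from $v$ are queued for deletion. Every component without $v$ then contains a queued node, so $\mathcal O(n+m)$ operations suffice for each $v$.

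The direct effects are read off from Theorem 1. For the total effects of $u$, one graph search finds the descendants of $\{v\mid u\in S_v\}$. For the values, Gaussian elimination solves (2) with $\mathcal O(n|\mathrm{pa}(v)|^2)$ operations. Computing $\tilde A$ and inverting $I-\tilde\Lambda$ takes $\mathcal O(n^3)$ operations in total. □

### 4.2 Comparison to the half-trek criterion

For the model as a whole, we obtain the statement announced in Section 1.1.

**Corollary 1.** *For an acyclic mixed graph $M$ and $R\subseteq D$, the following are equivalent:*

1. *$M$ is strongly identifiable.*
2. *Every covariance matrix comes from only finitely many points of $\Theta_R$.*
3. *$S_v=\emptyset$ for all $v$.*
4. *For all $v$, the matrix $A_{V\setminus(\{v\}\cup\mathrm{sib}(v)),\,\mathrm{pa}(v)}$ has full column rank at every point of $\Theta_R$.*

*In this case, the HTC identifies all edges of $M$.*

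*Proof.* Assume 3. Then Theorem 1 gives 1 and hence 2. By Lemma 3, we have $\tilde A=A$, and every system (2) has exactly one solution. So $A_{Y_v,\mathrm{pa}(v)}$ has full column rank, which gives 4. By Lemma 1 of Briefs and Bläser [2026], some subset of $Y_v$ has a half-trek system to $\mathrm{pa}(v)$ with no sided intersection. Since the nodes of $Y_v$ precede $v$ and are not siblings of $v$, the HTC succeeds in topological order.

If some $S_v$ is nonempty, then $\delta\neq0$ in the proof of Lemma 4, so 1 and 2 fail. By (3), $(A\delta)_y=0$ at $\theta_0$ for all $y\notin\{v\}\cup\mathrm{sib}(v)$, so 4 fails. □

For single edges, our criterion is not contained in the edgewise HTC. The following example is modeled on one of Kumor et al. [2019]. Its directed edges, all required, are
$$z_1\to w_1,\quad z_1\to u,\quad z_2\to u,\quad u\to w_2,\quad u\to w_3,\quad w_i\to v\ \ (i=1,2,3).$$
Bidirected edges join $v$ to $u,w_1,w_2,w_3$.

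For the node $v$, rule 3 deletes $z_1$ and $z_2$. Rule 2 then deletes $u$ because of $z_2$, and after that $w_1$ because of $z_1$. This leaves $S_v=\{w_2,w_3\}$, so $\lambda_{w_1,v}$ is strongly identifiable.

The edgewise HTC can only use $z_1$ and $z_2$ for $v$. Both have treks to $v$ through $w_2$ and through $w_3$, so it would need a half-trek system from $\{z_1,z_2\}$ to $\{w_2,w_3\}$. Every such system intersects in $u$. Hence it identifies no edge into $v$.

### 4.3 Nonlinear mechanisms

An *additive noise model* on $M$ is given by $X_v=f_v(X_{\mathrm{pa}(v)})+\varepsilon_v$, where the $f_v$ are continuous and $\varepsilon\sim\mathcal N(0,\Omega)$ is as before. It *respects* $R$ if $f_c$ depends on its argument $u$ for every $u\to c$ in $R$.

Consider two such models with the same distribution of $X$, of which the first respects $R$. The direct effect of $w$ on $v$ is strongly identifiable if, for every such pair, $f_v-f'_v$ does not depend on its argument $w$. The total effect of $u$ on $t$ is strongly identifiable if, for every such pair and every $a\in\mathbb R$, both models give $X_t$ the same distribution once the equation of $u$ is replaced by $X_u=a$.

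**Theorem 3.** *Both equivalences of Theorem 1 hold for additive noise models.*

The proof is in Appendix B.

## 5 Hardness with required confounding or with cycles

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. The class $\forall\mathbb R$ consists of their complements and contains coNP.

**Theorem 4.** *Deciding whether a mixed graph is strongly identifiable is $\forall\mathbb R$-complete in each of the following cases:*

(a) *$M$ is acyclic and $R=D\cup B$.*

(b) *$M$ may have directed cycles, $B=\emptyset$, and $R=D$.*

Membership follows from the definition, since positive definiteness can be expressed by Cholesky factors.

Both reductions start from the following problem. An *incidence instance* consists of a finite set $Z$ of *lines*, a finite set $H$ of *points*, an incidence relation $J\subseteq Z\times H$, and a set $\mathrm{supp}(a)\subseteq\{0,1,2\}$ for each $a\in Z\cup H$. A *solution* assigns to each $a$ a vector in $\mathbb R^3$ with support exactly $\mathrm{supp}(a)$, such that incident pairs are orthogonal. The next lemma is a variant of the von Staudt construction, see Shor [1991].

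**Lemma 5.** *Solvability of incidence instances is $\exists\mathbb R$-hard, even under the following restrictions. Every point has $0$ in its support, and some point has support $\{0\}$. For every point $p$ and every $j\in\mathrm{supp}(p)\setminus\{0\}$, some line with support $\{0,j\}$ is incident with $p$.*

*Proof.* Deciding whether an integer polynomial of degree at most four has a real zero is $\exists\mathbb R$-complete, see Schaefer and Štefankovič [2017]. Replace each variable by a difference of two variables, move the negative terms to the other side, and add $1$ to both sides. Then compute both sides from $1$ and the variables by additions and multiplications.

This gives a polynomial-size system of equations $x+y=z$ and $xy=z$, with a variable $e$ fixed to $1$. Equality of the two sides is expressed by multiplication with $e$. A zero of the polynomial gives a positive solution, and any solution gives a zero. So it is $\exists\mathbb R$-hard to decide whether such a system has a solution in nonzero reals.

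Let $o$ be an extra symbol. We create a point $p_{x,y}$ whenever each of $x,y$ is a variable or $o$. Its support contains $0$, contains $1$ unless $x=o$, and contains $2$ unless $y=o$. The lines are as follows.

| One line for | Support | Incident points | Intended vector |
|---|---|---|---|
| each variable $x$ | $\{0,1\}$ | all $p_{x,y}$ | $(\xi_x,-1,0)$ |
| each variable $y$ | $\{0,2\}$ | all $p_{x,y}$ | $(\xi_y,0,-1)$ |
| the diagonal | $\{1,2\}$ | all $p_{x,x}$ with $x\ne o$ | $(0,1,-1)$ |
| each equation $xy=z$ | $\{1,2\}$ | $p_{e,x},\ p_{y,z}$ | $(0,\xi_x,-1)$ |
| each equation $x+y=z$ | $\{0,1,2\}$ | $p_{z,o},\ p_{o,z},\ p_{x,y}$ | $(\xi_z,-1,-1)$ |

Given a solution $\xi$ in nonzero reals, put $\xi_o=0$ and $p_{x,y}=(1,\xi_x,\xi_y)$, and use the intended vectors.

Conversely, take a solution of the instance, and scale each point so that its coordinate $0$ equals $1$. The first two kinds of lines force $p_{x,y}=(1,\alpha_x,\beta_y)$, where $\alpha_o=\beta_o=0$ and all other values are nonzero. By rescaling coordinates $1$ and $2$ of the points, and those of the lines inversely, we may assume $\alpha_e=\beta_e=1$. The diagonal then gives $\alpha=\beta$. The last two kinds of lines give $\alpha_x\alpha_y=\alpha_z$ and $\alpha_x+\alpha_y=\alpha_z$. □

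*Proof of Theorem 4(a).* Take an instance as in Lemma 5. The graph has the nodes $Z\cup\{w_0,w_1,w_2\}\cup H$ and, for $z\in Z$ and $p\in H$, the edges

- $z\to w_j$ for $j\in\mathrm{supp}(z)$,
- $w_j\to p$ and $w_j\leftrightarrow p$ for $j\in\mathrm{supp}(p)$, and
- $z\to p$ if $(z,p)\notin J$.

We show that it fails to be strongly identifiable if and only if the instance is solvable.

$\Rightarrow$: Let $\theta\in\Theta_R$ and $\theta'\ne\theta$ have the same $\Sigma$, and put $\varepsilon'=(I-\Lambda')^TX$. We have $\varepsilon'_z=X_z=\varepsilon_z$ for $z\in Z$. The difference $\varepsilon'_{w_j}-\varepsilon_{w_j}$ lies in $\mathcal E(Z)$ and is uncorrelated with $\mathcal E(Z)$, so it is zero.

For a point $p$, the difference $\varepsilon'_p-\varepsilon_p$ is also uncorrelated with $\mathcal E(Z)$. Hence
$$\varepsilon'_p=\varepsilon_p+\sum_j\kappa_{p,j}\,\varepsilon_{w_j},\qquad\kappa_{p,j}=\lambda_{w_j,p}-\lambda'_{w_j,p}. \tag{4}$$
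If $(z,p)\in J$, then $z\notin\mathrm{pa}(p)$, so (1) gives $\sum_j\lambda_{z,w_j}\kappa_{p,j}=0$. By the restrictions in Lemma 5, the vector $\kappa_p$ is therefore zero or has support exactly $\mathrm{supp}(p)$.

Let $q$ be a point with support $\{0\}$. For every point $p\neq q$,
$$0=\mathrm{Cov}(\varepsilon'_p,\varepsilon'_q)=\kappa_{q,0}\,\omega_{p,w_0}+\kappa_{p,0}\,\omega_{q,w_0}+\kappa_{p,0}\,\kappa_{q,0}\,\omega_{w_0,w_0}.$$
Since the bidirected edges are required, $\kappa_{p,0}=0$ if and only if $\kappa_{q,0}=0$. Some $\kappa_p$ is nonzero because $\theta'\neq\theta$, so all of them are. Thus the vectors $(\lambda_{z,w_j})_j$ and $\kappa_p$ solve the instance.

$\Leftarrow$: Given a solution, use the vector of each line $z$ as $(\lambda_{z,w_j})_j$, and call the vector of each point $\kappa_p$. Put $\omega_{z,z}=\omega_{w_j,w_j}=1$ and $\omega_{p,w_j}=-\kappa_{p,j}/2$. Take the $\omega_{p,p}$ so large that $\Omega$ is positive definite.

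Define $\varepsilon'_p$ by the first equation in (4), and leave the other errors unchanged. By (1) and the incidences, $\varepsilon'_p-\varepsilon_p$ is a fixed nonzero combination of the parents of $p$. So $\varepsilon'=(I-\Lambda')^TX$ for some $\Lambda'\ne\Lambda$ supported on $D$. We choose the coefficients of the edges into $H$ so that they are nonzero in both $\Lambda$ and $\Lambda'$.

Now $\varepsilon'_p$ is uncorrelated with $\mathcal E(Z)$, and $\mathrm{Cov}(\varepsilon'_p,\varepsilon_{w_j})=\kappa_{p,j}/2$. For distinct points $p$ and $p'$,
$$\mathrm{Cov}(\varepsilon'_p,\varepsilon'_{p'})=\left(-\tfrac12-\tfrac12+1\right)\kappa_p^T\kappa_{p'}=0.$$
We have found two distinct points of $\Theta_R$ with the same $\Sigma$. □

Part (b) is proven in Appendix A.

## References

Y. Briefs and M. Bläser. A faster algorithm for the half-trek criterion in structural causal models. In *NeurIPS*, 2026.

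B. Brimkov, C. C. Fast, and I. V. Hicks. Computational approaches for zero forcing and related problems. *European Journal of Operational Research*, 273(3):889–903, 2019.

J. Dörfler, B. van der Zander, M. Bläser, and M. Liśkiewicz. On the complexity of identification in linear structural causal models. In *NeurIPS*, 2024.

M. Drton, R. Foygel, and S. Sullivant. Global identifiability of linear structural equation models. *The Annals of Statistics*, 39(2):865–886, 2011.

R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *The Annals of Statistics*, 40(3):1682–1713, 2012.

J. Holm, K. de Lichtenberg, and M. Thorup. Poly-logarithmic deterministic fully-dynamic algorithms for connectivity, minimum spanning tree, 2-edge, and biconnectivity. *Journal of the ACM*, 48(4):723–760, 2001.

J. Jia, H. J. van Waarde, H. L. Trentelman, and M. K. Camlibel. A unifying framework for strong structural controllability. *IEEE Transactions on Automatic Control*, 2021. arXiv:1903.03353.

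D. Kumor, B. Chen, and E. Bareinboim. Efficient identification in linear structural causal models with instrumental cutsets. In *NeurIPS*, 2019.

D. Kumor, C. Cinelli, and E. Bareinboim. Efficient identification in linear structural causal models with auxiliary cutsets. In *ICML*, 2020.

H. Mayeda and T. Yamada. Strong structural controllability. *SIAM Journal on Control and Optimization*, 17(1):123–138, 1979.

M. Schaefer and D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems*, 60(2):172–193, 2017.

P. W. Shor. Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift*. AMS, 1991.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI*, 2006.

H. J. van Waarde, P. Tesi, and M. K. Camlibel. Necessary and sufficient topological conditions for identifiability of dynamical networks. *IEEE Transactions on Automatic Control*, 2020. arXiv:1807.09141.

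L. Weihs, B. Robinson, E. Dufresne, J. Kenkel, K. Kubjas, R. McGee II, N. Nguyen, E. Robeva, and M. Drton. Determinantal generalizations of instrumental variables. *Journal of Causal Inference*, 6(1), 2018.

## A Hardness for cyclic graphs

Let $B=\emptyset$ and $Q=(I-\Lambda)\Omega^{-1/2}$, so that $\Sigma^{-1}=QQ^T$. This identifies $\Theta$ with the invertible matrices $Q$ that have positive diagonal and off-diagonal support in $D$.

A *pattern* is a set of matrix positions, and a matrix *has* the pattern if this set is exactly its support. A row is *full* if it has no zero entry.

### A.1 Two patterns

**Lemma 6.** *From an incidence instance, one can compute in polynomial time two patterns $P_1,P_2$ with $2r$ columns each, for some $r$, and at least $r$ full rows each, such that the following hold.*

1. *If $G_1$ has pattern $P_1$ and $G_1\Delta G_1^T=0$ for an invertible diagonal $\Delta$, then the instance is solvable.*
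2. *If $G_2$ has pattern $P_2$ and $G_2\Delta G_2^T=0$ for a diagonal $\Delta$, then $\Delta$ is zero or invertible.*
3. *If the instance is solvable, then there are a diagonal $\Delta$ with entries $\pm1$ and matrices $G_i$ of rank $r$ with pattern $P_i$ such that $G_i\Delta G_i^T=0$ for $i=1,2$.*

*Proof.* The pattern $P_1$ has a row for each $a\in Z\cup H$. In the first three columns, this row has support $\mathrm{supp}(a)$. In the next three columns, it is zero. For each subset of $Z\cup H$ of size one or two that is not an incident pair, we add two columns whose support is this subset. Let $2r$ be the number of columns. Finally, we append $r$ full rows.

The pattern $P_2$ has, for each $j=1,\dots,2r-1$, two rows whose supports have size $r+1$ and intersect exactly in $\{j,j+1\}$. We again append $r$ full rows.

*Property 1.* The rows of an incident pair overlap only in the first three columns. Restrict all rows to these columns, and multiply the rows of the points by the corresponding block of $\Delta$. This is a solution.

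*Property 2.* The two rows for $j$ show that $\Delta_{j,j}=0$ if and only if $\Delta_{j+1,j+1}=0$.

*Property 3.* Let $\Delta$ be $+1$ on the first three columns, $-1$ on the next three, and $(+1,-1)$ on each added pair of columns. The form $\langle x,y\rangle=x^T\Delta y$ has signature $(r,r)$.

We use the following fact. Every $r$-dimensional subspace $L$ on which the form vanishes has a basis of full rows. Otherwise $L$ would lie in a coordinate hyperplane $x_j=0$. Then $e_j\in L^\perp=L$, although $\langle e_j,e_j\rangle\neq0$.

For $G_1$, write the solution into the first three columns. Every real number has the form $\alpha\beta-\gamma\delta$, and also the form $\alpha^2-\gamma^2$, with all of $\alpha,\beta,\gamma,\delta$ nonzero. So we can use the two columns of each subset $\{a,b\}$ with $a\neq b$ to make rows $a$ and $b$ orthogonal under the form. After that, we use the columns of $\{a\}$ to make row $a$ orthogonal to itself. By Witt's theorem, these rows lie in an $r$-dimensional subspace on which the form vanishes. We take a basis of this subspace as the $r$ appended rows.

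For $G_2$, choose distinct reals $t_1,\dots,t_{2r}$ such that $c_j=1/\prod_{i\ne j}(t_j-t_i)$ has the sign $\Delta_{j,j}$. This is possible because these signs alternate along the increasing order of the $t_j$. Let
$$L=\bigl\{\bigl(\sqrt{|c_j|}\,g(t_j)\bigr)_j \;\big|\; g\in\mathbb R[t],\ \deg g<r\bigr\}.$$
For $\deg g,\deg h<r$, Lagrange interpolation shows that $\sum_jc_j\,g(t_j)h(t_j)$ is the coefficient of $t^{2r-1}$ in $gh$, which is zero. So the form vanishes on $L$. By prescribing $r-1$ roots of $g$, we find a vector in $L$ with any given support of size $r+1$. These vectors and a basis of full rows form $G_2$. □

### A.2 The reduction

*Proof of Theorem 4(b).* Consider the pattern of
$$N=\begin{pmatrix}G_1&0\\0&G_2\\C_1&C_2\end{pmatrix},$$
where $G_i$ has pattern $P_i$ and $C_1,C_2$ are invertible diagonal matrices of size $2r$.

We label the $4r$ columns by distinct rows in their supports. The first $r$ columns of the left block get the appended rows of $P_1$. The last $r$ columns of the right block get the appended rows of $P_2$. Each remaining column gets its row in the bottom block.

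For each row $u$ of $N$ that is not a label, we add two new rows $u',u''$ and three new columns $u,u',u''$. Column $u$ is supported on all rows of $N$ and on $u',u''$. Columns $u'$ and $u''$ contain only their diagonal entry. The result is a square pattern that contains the diagonal, and its off-diagonal positions define $D$. We show that this graph fails to be strongly identifiable if and only if the instance is solvable.

$\Rightarrow$: Let $Q\in\Theta_D$ and $Q'\in\Theta$ be distinct, with $QQ^T=Q'Q'^T=(k_{a,b})$. For each added triple, we have $k_{u',a}=Q_{u',u}Q_{a,u}$ for all $a\neq u'$. The analogous equations hold for $u''$, and also for $Q'$. In particular $k_{u',u''}\ne0$, and
$$Q_{u,u}^2=\frac{k_{u',u}\,k_{u'',u}}{k_{u',u''}}=Q'^{\,2}_{u,u}.$$
The diagonals are positive, so these equations show that $Q$ and $Q'$ agree in column $u$. The entries $k_{u',u'}$ and $k_{u'',u''}$ then show that they agree in columns $u'$ and $u''$. Therefore $NN^T=N'N'^T$, where primes denote the corresponding blocks of $Q'$.

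The off-diagonal blocks of this equation give $G_iC_i=G'_iC'_i$. No column of $G_i$ is zero, so $C'_i$ is invertible. With the diagonal matrices $T_i=C_i(C'_i)^{-1}$, we have $G'_i=G_iT_i$ and $C_i'=C_iT_i^{-1}$. The diagonal blocks give
$$G_i(T_i^2-I)G_i^T=0\quad(i=1,2),\qquad C_1^2(T_1^{-2}-I)+C_2^2(T_2^{-2}-I)=0.$$
By the last equation, $T_1^2-I$ and $T_2^2-I$ vanish in the same positions. By property 2 of Lemma 6, they are both zero or both invertible. In the first case, the columns of $Q$ and $Q'$ agree up to sign. Since the diagonals are positive, $Q=Q'$, a contradiction. In the second case, the instance is solvable by property 1.

$\Leftarrow$: Take $\Delta,G_1,G_2$ from property 3, and let $T_\pm=(2I\pm\Delta)^{1/2}$. Put
$$N=\begin{pmatrix}G_1T_+&0\\0&G_2T_-\\T_-&T_+\end{pmatrix},\qquad N'=\begin{pmatrix}G_1T_-&0\\0&G_2T_+\\T_+&T_-\end{pmatrix}.$$
Both matrices have the right pattern. They satisfy $NN^T=N'N'^T$ because $G_iT_\pm^2G_i^T=2G_iG_i^T$.

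We claim that $N$ has full column rank. By the bottom block, a kernel vector has the form $(T_+y,-T_-y)$. Then $T_+^2y\in\ker G_1$ and $T_-^2y\in\ker G_2$. Since $G_i\Delta G_i^T=0$ and $G_i$ has rank $r$, its kernel is the column space of $\Delta G_i^T$. So $x^T\Delta x=0$ for all $x\in\ker G_i$. It follows that
$$0=y^TT_+^4\Delta y-y^TT_-^4\Delta y=8\,y^Ty,$$
and $y=0$.

A generic choice of the added columns therefore completes $N$ to an invertible matrix $Q$ with the square pattern. Let $Q'$ be the completion of $N'$ by the same columns. Then $QQ^T=Q'Q'^T$, so $Q'$ is invertible as well. Corresponding entries of $Q$ and $Q'$ have the same sign, so negating the same columns in both makes both diagonals positive. We obtain two distinct points of $\Theta_D$ with the same $\Sigma$. □

## B Proof for nonlinear mechanisms

**Theorem 3.** *Both equivalences of Theorem 1 hold for additive noise models.*

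*Proof.* $\Rightarrow$: The linear models of Lemma 4 are additive noise models. In them, the mean of $X_t$ after setting $X_u=1$ is $\tau_{u,t}$.

$\Leftarrow$: Take two models with the same distribution of $X$, of which the first respects $R$. For $\xi\in\mathbb R^V$, put $g_v(\xi)=\xi_v-f_v(\xi_{\mathrm{pa}(v)})$, and define $g'_v$ in the same way. Then $\varepsilon=g(X)$ and $\varepsilon'=g'(X)$ are each centered Gaussian vectors. We show by induction on $v$ that $\varepsilon'_v\in\varepsilon_v+\mathcal E(S_v)$.

The vectors $X_{<v}$, $\varepsilon_{<v}$ and $\varepsilon'_{<v}$ are continuous functions of each other, and $d=\varepsilon'_v-\varepsilon_v$ is a function of $X_{<v}$. So
$$d=\mathbb E[d\mid X_{<v}]=\mathbb E[\varepsilon'_v\mid\varepsilon'_{<v}]-\mathbb E[\varepsilon_v\mid\varepsilon_{<v}].$$
Gaussian conditional expectations are linear, and $\varepsilon'_{<v}$ is linear in $\varepsilon_{<v}$ by induction. Hence $d=\sum_{u\in S}x_u\varepsilon_u$ almost surely, for some set $S$ and nonzero constants $x_u$. Since $X$ has full support and all functions are continuous,
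$$(f_v-f'_v)(\xi_{\mathrm{pa}(v)})=\sum_{u\in S}x_u\bigl(\xi_u-f_u(\xi_{\mathrm{pa}(u)})\bigr)\qquad\text{for all }\xi\in\mathbb R^V. \tag{5}$$

For $u\notin\mathrm{pa}(v)$, the right side of (5) cannot depend on $\xi_u$. If $u\in S$, then $u$ must therefore have a child in $S$. If $u\notin S$ and $c$ is its only child in $S$, then $f_c$ does not depend on $\xi_u$, so $u\to c$ is not required. Thus $S$ is a weak $v$-fort. For $y\in Y_v$, the variable $\varepsilon'_y$ is uncorrelated with $\varepsilon'_v$ and, by induction, with $\varepsilon_v$. Lemma 2 gives $S\subseteq S_v$, which completes the induction.

By (5), $f_v-f'_v$ depends only on arguments in $S_v\cup\mathrm{pa}(S_v)$. This proves the claim for direct effects.

For total effects, suppose that $u\notin S_v$ for all $v\in\mathrm{an}(t)$. Let $X^*$ be the outcome of the intervention in the first model, so that $X^*_u=a$ and $g_v(X^*)=g_v(X)$ for all $v\ne u$. For $v\in\mathrm{an}(t)\setminus\{u\}$, equation (5) writes $g'_v$ as a linear combination of functions $g_y$ with $y\neq u$. Hence $g'_v(X^*)=g'_v(X)=\varepsilon'_v$. So on $\mathrm{an}(t)$, the vector $X^*$ also solves the intervened equations of the second model. These equations have a unique solution, so both models give $X_t$ the same distribution. □
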